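\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{itheorem}{Theorem}
\renewcommand{\theitheorem}{\Alph{itheorem}}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\DeclareMathOperator{\Ex}{Ex}

\begin{document}

\title[Trimmed harmonic means]{Trimmed harmonic means, stochastic matrices and the memoryless learner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Komarova and Rivin used the harmonic mean to find the order of magnitude of
the time $N_\Delta$ a memoryless learner needs to succeed with probability
$1-\Delta$, when the overlaps between concepts are random with a power-law
density. We determine $N_\Delta$ up to constant factors for arbitrary overlaps.
It is governed by a \emph{trimmed} harmonic mean, and the number of trimmed
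terms jumps at $\Delta=1/2,2/3,3/4,\dots$. For independent overlaps this gives a
necessary and sufficient condition for a two-sided estimate of their type, and
the optimal almost sure constants. In the power-law cases it gives exact tail
and moment thresholds, and a law of the triple logarithm for the median
learning time.
\end{abstract}
\maketitle

\section*{Introduction}
This paper concerns a basic model of language acquisition, the
\emph{memoryless learner algorithm} (see \cite{niy,kr}). A teacher has in mind
the first of the concepts $R_0,\dots,R_n$ and produces independent examples of
it. An example also fits $R_i$, $i\ge1$, with probability $a_i<1$, called the
\emph{overlap}. The student starts from a uniformly random guess. Whenever an
example fails to fit his guess, he moves to one of the other $n$ concepts,
chosen uniformly. For $0<\Delta<1$, let $N_\Delta$ be the least number of
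examples after which his guess is right with probability at least $1-\Delta$.
\begin{quote}
\emph{How does $N_\Delta$ depend on the overlaps and on $\Delta$?}
\end{quote}

Komarova and Rivin \cite[Theorem A]{kr} took the $x_i=1-a_i$ to be independent,
with density $c_0x^\beta+O(x^{\beta+\delta})$ near $0$. Their theorem places
$N_\Delta/|\log\Delta|$, with probability tending to $1$, between two constant
multiples of $n$ if $\beta>0$, and of $n\log n$ if $\beta=0$. For $-1<\beta<0$
it says that this quantity has order $n^{1/(1+\beta)}$ in probability.

We use the first $n$ terms of one infinite independent, identically distributed
sequence $(x_i)$, so that almost sure statements make sense. No density is
needed. For our first theorem we assume only that $y=1/x$ satisfies
\begin{equation}\label{power}
\PP(y>t)\sim c\,t^{-\alpha}\quad(t\to\infty),\qquad c,\alpha>0,
\end{equation}
which covers the cases above with $\alpha=1+\beta$. Throughout the paper,
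\[
L=|\log\Delta|,\qquad u=\frac1{1-\Delta},\qquad \kappa=\lfloor u\rfloor .
\]
Numbers in square brackets point to the body of the paper.

\begin{itheorem}\label{A}
{\bf [\ref{large}, \ref{limit}, \ref{small}, \ref{moments}]}
Assume \eqref{power} and fix $\Delta\in(0,1)$.
\begin{itemize}
\item If $\alpha>1$, then $N_\Delta/n\to L\,\EE y$ almost surely.
\item If $\alpha=1$, then $N_\Delta/(cn\log n)\to L$ in probability, and
$N_\Delta$ has stable fluctuations of order $n$. Almost surely the lower limit
of this ratio is $L$, while
\[
\limsup_{n\to\infty}\frac{N_\Delta}{cn\log n}=
\begin{cases}\frac12\log\frac1{2\Delta-1},&\Delta>1/2,\\
\infty,&\Delta\le1/2.\end{cases}
\]
At the transition point, almost surely,
\[
\limsup_{n\to\infty}\frac{N_{1/2}}{cn\log n\,\log\log\log n}=\frac12 .
\]
\item If $\alpha<1$, then $N_\Delta/(cn)^{1/\alpha}$ converges in distribution
to a positive variable $Z_\Delta$, and
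\[
\PP(Z_\Delta>t)\sim K\,t^{-\kappa\alpha},\qquad 0<K<\infty .
\]
For positive nondecreasing $B_n$, the upper limit of $N_\Delta/B_n$ is almost
surely $0$ or $\infty$ according as $\sum n^{\kappa-1}B_n^{-\kappa\alpha}$
converges or diverges. Also, almost surely,
\[
\liminf_{n\to\infty}
\frac{N_\Delta\,(\log\log n)^{1/\alpha-1}}{(c\,\Gamma(1-\alpha)n)^{1/\alpha}}
=L\,\alpha(1-\alpha)^{1/\alpha-1}.
\]
\end{itemize}
In all three cases the normalized moments of order $0<p<\kappa\alpha$ converge,
and $\EE N_\Delta^p=\infty$ for $p\ge\kappa\alpha$ and all large $n$.
\end{itheorem}

For uniform overlaps, then, the estimate of \cite{kr} holds almost surely for
all large $n$ exactly when $\Delta>1/2$. The expectation of $N_\Delta$ is
infinite for $\Delta<1/2$, and is asymptotic to $Ln\log n$ for $\Delta\ge1/2$.

\subsection*{Notation}
We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ lies between two
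positive constants (in \cite{kr} the two symbols are interchanged). Also
$\theta_\pm=\max(\pm\theta,0)$, and $C$ denotes a constant independent of $n$
which may change from line to line. The symbols $\PP,\EE$ refer to the
overlaps, and $\Pr,\Ex$ to the learning process with the overlaps fixed. We call
$y_i=1/x_i\ge1$ the \emph{depth} of $R_i$. The depths in decreasing order are
$m_1\ge\dots\ge m_n$, and we put
\[
m_0=\infty,\qquad S_k=m_k+m_{k+1}+\dots+m_n .
\]

\subsection*{Arbitrary overlaps}
The harmonic mean of the $x_i$ is $n/S_1$. If the $k-1$ smallest $x_i$ are
deleted, it becomes $(n-k+1)/S_k$. Such trimming enters for a simple reason.
With probability exactly $1/k$ the student finds $R_0$ before any of the $k-1$
deepest concepts. So if $1-\Delta<1/k$, these concepts cannot delay him much,
however deep they are. The next theorem makes this quantitative, uniformly
across each transition, and involves no randomness of the overlaps.

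\begin{itheorem}\label{B}{\bf [\ref{det}]}
Write $1/(1-\Delta)=k+\theta$, where $k\ge1$ is an integer and $|\theta|\le1/2$.
For all $n\ge3k$ and all overlaps in $[0,1)$,
\begin{equation}\label{formula}
N_\Delta\asymp\theta_-\,m_{k-1}
+S_k\log\left(2+\frac1{\theta_++S_k/m_{k-1}}\right),
\end{equation}
with constants depending only on $k$. (If $k=1$, then $\theta>0$ and the first
term is absent.)
\end{itheorem}

\subsection*{Arbitrary distributions}
Now let the overlaps be independent with any common law on $[0,1)$. Put
\[
M(t)=\EE\min(y,t),\qquad \varepsilon(t)=\frac{t\,\PP(y>t)}{M(t)},\qquad
J_r=\int_1^\infty\varepsilon(t)^r\,\frac{dt}t .
\]
Let $b_n>0$ solve $b_n=nM(b_n)$. Let $d$ be the least integer $r\ge1$ with
$J_r<\infty$, or $d=\infty$ if there is none.

\begin{itheorem}\label{C}{\bf [\ref{iff}, \ref{as}]}
Fix $\Delta\in(0,1)$. There are positive $B_n,C_1,C_2$ with
$\PP(C_1<N_\Delta/B_n<C_2)\to1$ if and only if $M$ is slowly varying. In that
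case $N_\Delta/b_n\to L$ in probability, and almost surely
\begin{equation}\label{limsup}
\limsup_{n\to\infty}\frac{N_\Delta}{b_n}=
\begin{cases}-\frac1d\log\bigl(1-d(1-\Delta)\bigr),&d(1-\Delta)<1,\\
\infty,&\text{otherwise}.\end{cases}
\end{equation}
If moreover $d<\infty$, the lower limit is almost surely $L$.
\end{itheorem}

\subsection*{Earlier work}
The link between the learner, the harmonic mean and the roots of the derivative
of a polynomial is due to \cite{kr}. The papers \cite{kr2,riv} treat other
learners and restate the same estimate for the memoryless one.

Two parts of Theorem \ref{A} are within reach of known methods. First, when no
depth is comparable with $S_1$, the learning time is nearly exponential. Lemma
\ref{expo} below is a discrete version of the inequalities of Brown \cite{br}
and Aldous and Brown \cite{ab}, and it accounts for the laws of large numbers
and the fluctuations when $\alpha\ge1$. Second, the learner is a discrete-time
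form of Bouchaud's trap model on the complete graph. Fontes and Mathieu
\cite{fm} found the scaling limit of that model for $\alpha<1$, the K-process,
together with its uniform entrance laws and the Laplace transforms of its
hitting times. Our $Z_\Delta$ is a quantile of such a hitting time. The strong
laws for trimmed sums that we use go back to Mori \cite{mori1,mori2}; see also
Aaronson and Nakada \cite{an} for the index $d$.

What is new, to our knowledge, is Theorem \ref{B} and its consequences: the
criterion and the constants in Theorem \ref{C}, the triple logarithm, and all
the statements involving $\kappa$. We include proofs of the known ingredients in
the form we need.

Section \ref{trim} collects facts about trimmed sums. Section \ref{mat} studies
the transition matrix and proves Theorem \ref{B}. Section \ref{lim} describes
the limits of $N_\Delta$, and Section \ref{conv} proves Theorems \ref{A} and
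\ref{C}. Two technical proofs about sums of independent variables are left to
the Appendix.

\section{Trimmed harmonic mean}\label{trim}
\subsection{Preliminaries}
For a nonincreasing summable sequence $\eta$ with $\eta_\kappa>0$, put
\[
S_\kappa(\eta)=\sum_{i\ge\kappa}\eta_i,\qquad
G(\eta)=S_\kappa(\eta)\log\bigl(2+\eta_1/S_\kappa(\eta)\bigr).
\]
The function $s\log(2+m/s)$ increases in both $s$ and $m$. Hence $G$ is
monotone in $\eta$. It is also homogeneous of degree one and continuous in
$\ell^1$. We write $G_n=G(m_1,\dots,m_n,0,\dots)$; this is nondecreasing in $n$.

In the rest of this section the depths are independent copies of $y$. For
$n\ge r$, with constants depending only on $r$,
\begin{equation}\label{binom}
\PP(m_r>t)\asymp\min\bigl(1,n\PP(y>t)\bigr)^r .
\end{equation}
The upper bound is a union bound. For the lower bound, ask for one depth above
$t$ in each of $r$ disjoint groups of size $\lfloor n/r\rfloor$.

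The function $M(t)=\int_0^t\PP(y>s)\,ds$ is concave, equals $t$ on $[0,1]$, and
is $o(t)$. So $b_n$ is well defined for $n\ge2$ and increases to infinity. We
have $0\le\varepsilon\le1$ and
\[
\log M(t)=\int_1^t\varepsilon(s)\frac{ds}s,\qquad
\frac t2\,\PP(y>t)\le M(t)-M(t/2).
\]
Thus $M$ is slowly varying if and only if $\varepsilon(t)\to0$. In that case
$b_n$, being the inverse of $t/M(t)$, is regularly varying of index $1$.

\subsection{Laws of large numbers}
The first lemma is classical \cite[VII.7]{feller}.

\begin{lemma}\label{weak}
If $M$ is slowly varying, then $m_1/b_n\to0$ and $S_1/b_n\to1$ in probability.
\end{lemma}
\begin{proof}
For $0<a\le1$ we have $n\PP(y>ab_n)\le\varepsilon(ab_n)/a\to0$. The variable
$V_n=\sum_{i\le n}\min(y_i/b_n,a)$ has mean $M(ab_n)/M(b_n)\to1$. Its variance
$v_n$ satisfies
\begin{equation}\label{var}
v_n\le\frac{2n}{b_n^2}\int_0^{ab_n}\varepsilon(t)M(t)\,dt
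\le\frac2{b_n}\int_0^{b_n}\varepsilon(t)\,dt\to0 .
\end{equation}
Finally $V_n=S_1/b_n$ when $m_1\le ab_n$.
\end{proof}

The next lemma is a form of Mori's theorem \cite{mori2,an}. It is proved in
Appendix \ref{appA}.

\begin{lemma}\label{mori}
Let $M$ be slowly varying. If $J_r=\infty$, then $\limsup m_r/b_n=\infty$ almost
surely. If $J_r<\infty$, then $m_r/b_n\to0$ and $S_r/b_n\to1$ almost surely.
\end{lemma}

The last lemma is the lower law of the iterated logarithm for positive sums
attracted to a stable law (see \cite{wich}), with a truncation added. It is
proved in Appendix \ref{appB}.

\begin{lemma}\label{lil}
Assume \eqref{power} with $\alpha<1$, and put
\[
D_n=(c\,\Gamma(1-\alpha)n)^{1/\alpha}(\log\log n)^{1-1/\alpha},\qquad
z_*=\alpha(1-\alpha)^{1/\alpha-1}.
\]
Almost surely $\liminf S_1/D_n=z_*$ and, for every $a>0$,
\[
\liminf_{n\to\infty}\sum_{i\le n}\min(y_i/D_n,a)\ge z_* .
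\]
\end{lemma}

\section{Stochastic matrices with deep states}\label{mat}
In this section the overlaps are fixed, and labelled so that $y_i=m_i$. Put
$x_0=0$ and $h=1+1/n$. The guesses $X_0,X_1,\dots$ form a Markov chain on
$\{0,\dots,n\}$, with $X_0$ uniform and
\[
T_{ii}=1-x_i,\qquad T_{ij}=x_i/n\quad(j\ne i).
\]
If $\bar f$ is the average of the $n+1$ coordinates of a vector $f$, then
\begin{equation}\label{T}
(Tf)_i=f_i+hx_i(\bar f-f_i).
\end{equation}
Let $\tau$ be the hitting time of $0$ and $F(t)=\Pr(\tau\le t)$. Then $N_\Delta$
is the least integer $N\ge0$ with $F(N)\ge1/u$.

The sequence of successive distinct guesses has a law that does not depend on
the depths, and a visit to $i$ lasts a geometric time of mean $y_i$. Therefore
$N_\Delta$ is nondecreasing in each depth.

\begin{lemma}\label{gen}
For $s>0$,
\[
\Ex(1+hs)^{-\tau}=\Bigl(1+\sum_{i=1}^n\frac{sy_i}{1+sy_i}\Bigr)^{-1}.
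\]
\end{lemma}
\begin{proof}
Let $f_i$ be the expectation for the chain started at $i$. Then $f_0=1$, and
$(Tf)_i=(1+hs)f_i$ for $i\ge1$. By \eqref{T}, $f_i=\bar f/(1+sy_i)$ for
$i\ge1$. Sum over $i$ and solve for $\bar f$.
\end{proof}

\subsection{The leading eigenvalue with $k$ absorbing states}
Fix $k\ge1$ and $n\ge3k$. Let $\sigma$ be the hitting time of
$\mathcal A=\{0,\dots,k-1\}$, with $\sigma=0$ if $X_0\in\mathcal A$. Let $\mu$
be the unique point of $(0,x_k)$ at which
\[
\sum_{i\ge k}z_i=k,\qquad\text{where }z_i=\frac\mu{x_i-\mu}.
\]
This is the smallest positive root of the derivative of
$x^k\prod_{i\ge k}(x-x_i)$. For $k=1$ it is the root $\mu_*$ of \cite{kr}.
Summing the identities $z_i=\mu y_i(1+z_i)$ gives
\begin{equation}\label{mu}
\frac k\mu=S_k+\sum_{i\ge k}y_iz_i,\qquad\text{hence}\qquad
\frac{S_k}k\le\frac1\mu\le\frac{S_k}k+m_k .
\end{equation}
In particular $h\mu\le hk/(n+1-k)\le1/2$. Put $\gamma=-\log(1-h\mu)$. Then
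\begin{equation}\label{gamma}
\frac1{2S_k}\le\gamma\le\frac{4k}{S_k}.
\end{equation}

\begin{lemma}\label{eig}
For all integers $N\ge0$,
\[
\frac{e^{-\gamma N}}{k+1}\le\Pr(\sigma>N)\le e^{-\gamma N}.
\]
\end{lemma}
\begin{proof}
Let $v_i=0$ on $\mathcal A$ and $v_i=1+z_i$ elsewhere. Then $\bar v=1$. For
$i\ge k$, \eqref{T} gives $(Tv)_i=v_i-hx_iz_i=(1-h\mu)v_i$. Hence
$\Ex(v_{X_N};\sigma>N)=e^{-\gamma N}$. It remains to note that
$1\le v_i\le k+1$ off $\mathcal A$.
\end{proof}

For $k=1$, reversibility gives more.

\begin{lemma}\label{expo}
Let $n\ge3$ and $Q=\sum_iy_i^2$. For every $\Delta\in(0,1)$,
\[
|N_\Delta-LS_1|\le(2L+9)\,Q/S_1\le(2L+9)\,m_1 .
\]
\end{lemma}
\begin{proof}
Take $k=1$. The restriction $T'$ of $T$ to $\{1,\dots,n\}$ is self-adjoint for
$\langle f,g\rangle=\sum y_if_ig_i$, with spectrum in $[-1,1]$. Since
$((I-T')\mathbf1)_i=x_i/n$,
\[
\Pr(\tau>N)=h^{-1}\langle(I-T')\mathbf1,(T')^N\mathbf1\rangle .
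\]
For even $N$, every term in the spectral expansion of the right side is
nonnegative. Put $|z|^2=\sum z_i^2$. As $\langle\mathbf1,v\rangle=1/\mu$ and
$\langle v,v\rangle=(1+|z|^2)/\mu$, the term belonging to $v$ is
$e^{-\gamma N}/(1+|z|^2)$. By monotonicity,
$\Pr(\tau>N)\ge e^{-\gamma(N+1)-|z|^2}$ for all $N$. With Lemma \ref{eig} this
gives
\begin{equation}\label{sandwich}
(L-|z|^2)/\gamma-1\le N_\Delta\le L/\gamma+1 .
\end{equation}
Now $z_i=\mu y_i(1+z_i)\le2y_i/S_1$. So $|z|^2/\gamma\le8Q/S_1$ by
\eqref{gamma}, and $0\le1/\mu-S_1\le2Q/S_1$ by \eqref{mu}. Also
\[
\frac1{h\mu}-1\le\frac1\gamma\le\frac1\mu,\qquad
1\le\frac{S_1}n\le\frac Q{S_1}.
\]
Hence $|1/\gamma-S_1|\le2Q/S_1$. Substitute these bounds in \eqref{sandwich}.
\end{proof}

\subsection{Escape from a deep state}
The initial law, and the transitions from outside $\mathcal A$, treat all points
of $\mathcal A$ alike. So $X_\sigma$ is uniform on $\mathcal A$ and independent
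of $\sigma$. It follows that
\begin{equation}\label{split}
F(N)=\frac1k\Pr(\sigma\le N)+\rho(N),\qquad
\rho(N)=\Pr(X_\sigma\ne0,\ \tau\le N).
\end{equation}
If $u=k+\theta$, we obtain, for integers $N\ge0$,
\begin{equation}\label{crit}
N\ge N_\Delta\quad\Longleftrightarrow\quad
\Pr(\sigma>N)\le k\rho(N)+\theta/u .
\end{equation}

\begin{lemma}\label{escape}
We have $\rho(N)\le N/m_{k-1}$. If $N\ge9S_k$, then also
\[
\rho(N)\ge\frac1{36k^2}\min(1,N/m_{k-1}).
\]
\end{lemma}
\begin{proof}
For $k=1$ all three quantities vanish, so let $k\ge2$. On the event defining
$\rho$, the chain leaves $X_\sigma$ within $N$ steps, and
$x_{X_\sigma}\le x_{k-1}$. This gives the upper bound.

For the lower bound let $N'=\lfloor N/3\rfloor\ge2N/9\ge2S_k$. By Lemma
\ref{eig} and \eqref{gamma}, $\Pr(\sigma\le N')\ge1/2$. Consider three
consecutive stages, each lasting at most $N'$ steps.

First, the chain enters $\mathcal A$ at $k-1$. This has probability at least
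$1/(2k)$. Second, it leaves $k-1$. This has probability
\[
1-(1-x_{k-1})^{N'}\ge\tfrac12\min(1,N'/m_{k-1})\ge\tfrac19\min(1,N/m_{k-1}).
\]
The chain is then uniform on the other $n$ states. Third, it next meets
$\mathcal A$ at $0$. A start at $k-1$ contributes nothing to the event
$\{X_\sigma=0\}$, so the third stage has probability
$h\Pr(X_\sigma=0,\sigma\le N')\ge1/(2k)$. Multiply these bounds, using the
strong Markov property.
\end{proof}

\subsection{The learning time for fixed overlaps}
\begin{theorem}\label{det}
Let $u=k+\theta$ with $|\theta|\le1/2$, and let $n\ge3k$. Then \eqref{formula}
holds, with constants depending only on $k$.
\end{theorem}
\begin{proof}
Put $\omega=\theta_++S_k/m_{k-1}>0$ and $\Lambda=\log(2+1/\omega)$.

\emph{Lower bound.} Let $t=N_\Delta/S_k$ and $s=4k^2/S_k$. We claim that
\[
\sum_{i=1}^n\frac{sy_i}{1+sy_i}\ge\frac{4k^2}{1+4k}\ge k-\frac14 .
\]
Indeed, if $m_k\ge S_k/k$, each of the first $k$ terms is at least $4k/(1+4k)$.
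Otherwise $sy_i\le4k$ for $i\ge k$, and these terms sum to at least
$sS_k/(1+4k)$. By Markov's inequality and Lemma \ref{gen},
\[
\frac1{k+1/2}\le F(N_\Delta)\le\frac{(1+hs)^{N_\Delta}}{k+3/4}
\le\frac{e^{8k^2t}}{k+3/4}.
\]
So $t$ is bounded below by a positive constant depending only on $k$.

Next use \eqref{crit} at $N=N_\Delta$. With \eqref{gamma} and Lemmas \ref{eig}
and \ref{escape}, it gives
\[
\frac{e^{-4kt}}{k+1}\le kt\,\frac{S_k}{m_{k-1}}+\theta_+\le e^{kt}\omega .
\]
Thus $\Lambda\le\log(k+3)+5kt$. As $t$ is bounded below, $\Lambda\le Ct$.
Finally, if $\theta<0$, the right side of the inequality in \eqref{crit} must
still be nonnegative, so $N_\Delta\ge\theta_-m_{k-1}/(ku)$.

\emph{Upper bound.} Let $N=\lceil H(\theta_-m_{k-1}+S_k\Lambda)\rceil$, where
$H\ge72k$ will be chosen large in terms of $k$. Then $N\ge9S_k$, and
\[
\Pr(\sigma>N)\le(2+1/\omega)^{-H/2}\le2^{1-H/2}\min(1,\omega).
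\]
Suppose that $\theta\ge-1/(72k)$. By Lemma \ref{escape},
\[
k\rho(N)+\frac\theta u\ge\frac{\min(1,N/m_{k-1})}{36k}+\frac\theta u
\ge\frac{\min(1,\omega)}{72k}.
\]
For $\theta\ge0$ the last step uses $u\le2k$. For $\theta<0$ it uses $u\ge1$ and
$\theta_-\le\min(1,N/m_{k-1})/(72k)$. So \eqref{crit} gives $N_\Delta\le N$ once
$H$ is large.

Suppose instead that $\theta<-1/(72k)$. Then $k\ge2$ and $N\ge HS_{k-1}/(72k)$.
Apply \eqref{split}, \eqref{gamma} and Lemma \ref{eig} with $k-1$ in place of
$k$. For large $H$,
\[
F(N)\ge\frac{1-e^{-H/(144k)}}{k-1}\ge\frac1{k-1/2}\ge\frac1u .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor}
Let $n\ge3\kappa+3$. With constants depending only on $\Delta$,
\[
N_\Delta\asymp\begin{cases}S_\kappa,&u\notin\mathbb Z,\\
S_\kappa\log(2+m_{\kappa-1}/S_\kappa),&u\in\mathbb Z.\end{cases}
\]
In both cases $S_\kappa/C\le N_\Delta\le CG_n$.
\end{corollary}
\begin{proof}
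If $\theta\ge0$, then $k=\kappa$ and this is \eqref{formula}. If $\theta<0$,
then $k=\kappa+1$. Since $\log2\le\log(2+w)\le1+w$, the right side of
\eqref{formula} then has order $m_{k-1}+S_k=S_\kappa$.
\end{proof}

At a transition point we shall also need the exact constant.

\begin{lemma}\label{critical}
Let $k\ge2$ and $\Delta=1-1/k$. Along any sequence of overlap vectors with
$m_k/S_k\to0$ and $w=m_{k-1}/S_k\to\infty$, we have
$N_\Delta\sim(S_k/k)\log w$.
\end{lemma}
\begin{proof}
Necessarily $n\to\infty$, and $\gamma\sim k/S_k$ by \eqref{mu}. Fix $a>0$ and
let $N=\lceil a(S_k/k)\log w\rceil$. Lemmas \ref{eig} and \ref{escape} give
$\Pr(\sigma>N)=w^{-a+o(1)}$ and $\rho(N)=w^{-1+o(1)}$. As $\theta=0$, the
inequality in \eqref{crit} eventually holds if $a>1$ and eventually fails if
$a<1$.
\end{proof}

\section{Limiting distribution of the learning time}\label{lim}
A \emph{profile} is a number $\delta\ge0$ together with a sequence
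$\infty\ge\eta_1\ge\eta_2\ge\dots\ge0$ such that $\sum\min(\eta_i,1)<\infty$. We
require that $\delta>0$ or that some $\eta_i$ lies in $(0,\infty)$. Put
\[
\psi(s)=\delta s+\sum_i\frac{s\eta_i}{1+s\eta_i}\qquad(s>0),
\]
where an infinite $\eta_i$ contributes $1$.

Let $e_0$ and the $e_{ij}$ be independent standard exponential variables. Given
these, let the $\Pi_i$ be independent Poisson variables of mean $e_0$. The
possibly infinite variable
\[
\delta e_0+\sum_i\sum_{j\le\Pi_i}\eta_ie_{ij}
\]
has Laplace transform $1/(1+\psi)$; compare \cite[Lemma 2.7 and Section 3]{fm}.
Call its distribution function $\Phi$. If $j-1$ of the $\eta_i$ are infinite and
the others vanish, then
\begin{equation}\label{explicit}
\Phi(t)=\frac1j\bigl(1-e^{-jt/\delta}\bigr).
\end{equation}
For every profile, $\Phi$ is strictly increasing on $[0,\infty)$. Indeed,
outside the case \eqref{explicit} some $\eta_i$ lies in $(0,\infty)$. With
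positive probability $\Pi_i=1$ and all the other terms have an arbitrarily small
sum (take $e_0$ small), while $\eta_ie_{i1}$ can fall in any interval.

Define
\[
q_\Delta(\delta,\eta)=\inf\{t\ge0:\Phi(t)\ge1-\Delta\}\in[0,\infty].
\]
By construction, $q_\Delta$ is monotone and homogeneous of degree one.

\begin{lemma}\label{cont}
Suppose that $n\to\infty$ and $b\to\infty$ along a sequence of overlap vectors,
and that $\sum_isy_i/(b+sy_i)\to\psi(s)$ for all $s>0$. Then
$N_\Delta/b\to q_\Delta(\delta,\eta)$. Moreover, $q_\Delta$ is continuous on
profiles under pointwise convergence of $\psi$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{gen} at $s/b$. Since $b\log(1+hs/b)\to s$, monotonicity in $s$
and continuity of $\psi$ give $\Ex e^{-s\tau/b}\to1/(1+\psi(s))$. The continuity
theorem for Laplace transforms, which allows defective limits
\cite[XIII.1]{feller}, yields $F(bt)\to\Phi(t)$ at continuity points of $\Phi$.
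Now $\Phi(t)<1-\Delta$ for $t<q_\Delta$ and $\Phi(t)>1-\Delta$ for $t>q_\Delta$,
so the quantiles converge. The same argument applies to a sequence of profiles.
\end{proof}

The hypothesis holds with $\delta=0$ if $(m_i/b)\to\eta\ne0$ in $\ell^1$. Taking
$y_i=\max(1,n^2\eta_i)$ and $b=n^2$ in Corollary \ref{cor}, we find that for
summable $\eta$ with $\eta_\kappa>0$,
\begin{equation}\label{qbound}
S_\kappa(\eta)/C\le q_\Delta(0,\eta)\le CG(\eta).
\end{equation}

\section{The memoryless learner with random overlaps}\label{conv}
From now on the depths are independent copies of $y$, and $\Delta$ is fixed.

\subsection{General distributions}
\begin{theorem}\label{iff}
If $M$ is slowly varying, then $N_\Delta/b_n\to L$ in probability. Conversely,
if $\PP(C_1<N_\Delta/B_n<C_2)\to1$ for some positive $B_n,C_1,C_2$, then $M$ is
slowly varying.
\end{theorem}
\begin{proof}
The first assertion follows from Lemmas \ref{weak} and \ref{expo}.

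For the converse, call a sequence of events \emph{likely} if its probability
tends to $1$. By Corollary \ref{cor}, there is a constant multiple $t_n$ of
$B_n$ for which $m_\kappa\le S_\kappa\le t_n$ is likely. In particular
$t_n\to\infty$, and \eqref{binom} gives $n\PP(y>t_n)\to0$. Also
$N_\Delta\le(3L+9)S_1$ by Lemma \ref{expo}. So for some $a>0$ it is likely that
\[
m_1\le t_n,\qquad y_{n+1}\le t_n,\qquad at_n\le S_1\le\kappa t_n .
\]
Comparing these events at $n$ and $n+1$ shows that $at_{n+1}\le(\kappa+1)t_n$
for large $n$. They also show that
$nM(t_n)=\EE\sum_{i\le n}\min(y_i,t_n)\ge at_n/2$ for large $n$. Hence
\[
\varepsilon(t_n)\le\frac2a\,n\PP(y>t_n)\to0 .
\]
Given a large $t$, take the last $n$ with $t_n\le t$. Then
$\varepsilon(t)\le(t_{n+1}/t_n)\varepsilon(t_n)$, so $\varepsilon(t)\to0$.
\end{proof}

\begin{theorem}\label{as}
If $M$ is slowly varying, then \eqref{limsup} holds almost surely. If also
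$d<\infty$, then $\liminf N_\Delta/b_n=L$ almost surely.
\end{theorem}
\begin{proof}
If $d=\infty$, use Lemma \ref{mori} and the bound $N_\Delta\ge m_\kappa/C$.

Let $d<\infty$. By Lemma \ref{mori}, almost surely $m_d/b_n\to0$ and
$S_d/b_n\to1$. Fix such a realization. Every subsequence has a further one along
which $m_i/b_n\to\eta_i\in[0,\infty]$ for all $i<d$. Along it, Lemma \ref{cont}
gives
\[
N_\Delta/b_n\to q_\Delta\bigl(1,(\eta_1,\dots,\eta_{d-1},0,\dots)\bigr).
\]
By monotonicity, this limit lies between its value when all these $\eta_i$ are
$0$ and its value when all are $\infty$. By \eqref{explicit} with $j=1$ and
$j=d$, the two values are $L$ and the right side of \eqref{limsup}.

For $d=1$ they coincide. For $d\ge2$ the upper value is attained, because
$J_{d-1}=\infty$ and so $\limsup m_{d-1}/b_n=\infty$. The lower value is
attained because, by Theorem \ref{iff}, $N_\Delta/b_n\to L$ almost surely along
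some subsequence.
\end{proof}

\begin{remark}
Every finite value of $d$ occurs. We have $d=1$ exactly when $\EE y<\infty$. If
$\PP(y>t)\sim t^{-1}\exp((\log t)^a)$ with $0<a<1$, then
$\varepsilon(t)\sim a(\log t)^{a-1}$ and $d=1+\lfloor1/(1-a)\rfloor$.
\end{remark}

\subsection{The case $\alpha\ge1$}
\begin{theorem}\label{large}
The first two items of Theorem \ref{A} hold. More precisely, for $\alpha=1$ the
variable $N_\Delta/(Ln)-M(n)$ converges in distribution to a totally skewed
stable law of exponent $1$.
\end{theorem}
\begin{proof}
If $\alpha>1$, then $d=1$ and $b_n\sim n\EE y$. If $\alpha=1$, then
$M(t)\sim c\log t$ and $\varepsilon(t)\sim1/\log t$, so $d=2$ and
$b_n\sim cn\log n$. Theorems \ref{iff} and \ref{as} now give everything except
the fluctuations and the triple logarithm. Let $\alpha=1$.

By the stable limit theorem \cite[XVII.5]{feller}, $S_1/n-M(n)$ converges to a
law of the stated kind. For $a\ge1$ we have $\PP(m_1>an)\le C/a$ and
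$\EE\sum_i\min(y_i,an)^2\le Can^2$. So $Q/n^2$ is bounded in probability, and
$Q/(nS_1)\to0$ in probability. Lemma \ref{expo} gives the fluctuations.

Almost surely $S_2\sim b_n$ and $m_2=o(b_n)$. The series
\[
\sum_n\PP\bigl(y>n\log n\,(\log\log n)^a\bigr)
\]
converges exactly when $a>1$. By the Borel--Cantelli lemmas, $w=m_1/S_2$
therefore satisfies
\[
\limsup_{n\to\infty}\frac{\log w}{\log\log\log n}=1\quad\text{almost surely}.
\]
Along a subsequence on which $w$ is bounded, $N_{1/2}=O(b_n)$ by Corollary
\ref{cor}. Along one on which $w\to\infty$, $N_{1/2}\sim\frac12b_n\log w$ by
Lemma \ref{critical}. The triple logarithm law follows.
\end{proof}

\subsection{The case $\alpha<1$}
Let $\xi_1<\xi_2<\cdots$ be a Poisson process of rate one on $(0,\infty)$, and
put
\[
\eta^*=(\xi_i^{-1/\alpha})_{i\ge1},\qquad Z_\Delta=q_\Delta(0,\eta^*),\qquad
U_i=\xi_i/\xi_\kappa\quad(i\le\kappa).
\]
By \eqref{qbound}, $0<Z_\Delta<\infty$ almost surely.

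\begin{theorem}\label{limit}
Assume \eqref{power} with $\alpha<1$. Then $N_\Delta/(cn)^{1/\alpha}$ converges
in distribution to $Z_\Delta$, and $\PP(Z_\Delta>t)\sim Kt^{-\kappa\alpha}$,
where
\[
K=\frac1{\kappa!}\,\EE\Bigl[q_\Delta\bigl(0,(U_1^{-1/\alpha},\dots,
U_\kappa^{-1/\alpha},0,\dots)\bigr)^{\kappa\alpha}\Bigr]\in(0,\infty).
\]
For $\Delta<1/2$ this is $K=\bigl(2\log\frac1{2\Delta}\bigr)^\alpha$.
\end{theorem}
\begin{proof}
Let $g(v)=\inf\{t:\PP(y>t)\le v\}$. Then $g(v)\sim(c/v)^{1/\alpha}$ as $v\to0$,
and $g(v)\le Cv^{-1/\alpha}$ on $(0,1)$. As in \cite{lwz}, for each $n$ we may
realize the ordered depths as
\begin{equation}\label{coupling}
m_i=g(\xi_i/\xi_{n+1}),\qquad1\le i\le n .
\end{equation}
Since $\xi_n/n\to1$, dominated convergence gives
$(m_i/(cn)^{1/\alpha})\to\eta^*$ in $\ell^1$ almost surely. Lemma \ref{cont}
proves the first assertion.

We find the tail of $\varphi(\eta^*)$ both for $\varphi=q_\Delta(0,\cdot)$ and
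for $\varphi=G$, as the latter is needed below. Put $\xi=\xi_\kappa$ and
$\xi'_j=\xi_{\kappa+j}-\xi$. The three objects $\xi$, $(U_i)$ and $(\xi'_j)$ are
independent. For $v>0$ let
\[
W(v)=\varphi\bigl(U_1^{-1/\alpha},\dots,U_\kappa^{-1/\alpha},
(1+\xi'_1/v)^{-1/\alpha},(1+\xi'_2/v)^{-1/\alpha},\dots\bigr).
\]
By homogeneity, $\varphi(\eta^*)=\xi^{-1/\alpha}W(\xi)$. By monotonicity, $W(v)$
is nondecreasing and $v^{-1/\alpha}W(v)$ is nonincreasing. By continuity, $W(v)$
tends as $v\downarrow0$ to the value $W(0)$ obtained by replacing all entries
after the $\kappa$-th by zero. Since $U_\kappa=1$, \eqref{qbound} gives
$W(0)\ge1/C$ and
\[
W(v)\le C\Bigl(1+\sum_j(1+\xi'_j/v)^{-1/\alpha}\Bigr)
\log\bigl(2+U_1^{-1/\alpha}\bigr).
\]
The sum is that of a bounded integrable function over a Poisson process, so it
has all moments. So does the logarithm, and hence so does $W(v)$.

Splitting according to whether $\xi\le v$, we get
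\begin{align*}
\PP\bigl(\xi<(W(0)/t)^\alpha\bigr)&\le\PP(\varphi(\eta^*)>t)\\
&\le\PP\bigl(\xi<(W(v)/t)^\alpha\bigr)+\PP\bigl(v^{-1/\alpha}W(v)>t\bigr).
\end{align*}
The last term is $o(t^{-\kappa\alpha})$. Also $\PP(\xi<z)\le z^\kappa/\kappa!$,
with asymptotic equality as $z\to0$. Multiply by $t^{\kappa\alpha}$, let
$t\to\infty$, and then let $v\downarrow0$. Dominated convergence yields
\begin{equation}\label{tail}
t^{\kappa\alpha}\,\PP(\varphi(\eta^*)>t)\to\EE\,W(0)^{\kappa\alpha}/\kappa! .
\end{equation}
If $\Delta<1/2$, then $\kappa=1$. The profile with $\delta=0$ and
$\eta=(1,0,\dots)$ has $\Phi(t)=1-\frac12e^{-t/2}$, which gives the stated value
of $K$.
\end{proof}

\begin{theorem}\label{small}
Assume \eqref{power} with $\alpha<1$, and let $B_n$ be positive and
nondecreasing. Almost surely, $\limsup N_\Delta/B_n$ is $0$ if
$\sum n^{\kappa-1}B_n^{-\kappa\alpha}<\infty$, and is $\infty$ otherwise.
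Moreover, $\liminf N_\Delta/D_n=Lz_*$ almost surely.
\end{theorem}
\begin{proof}
In the realization \eqref{coupling}, $G_n\le C\xi_{n+1}^{1/\alpha}G(\eta^*)$.
The variable $\xi_{n+1}$ is independent of $G_n$, and is at most $2n+2$ with
probability at least $1/2$. So \eqref{tail} gives, for all $n\ge\kappa$ and
$t>0$,
\[
\PP(G_n>t)\le2\PP\bigl(C(2n+2)^{1/\alpha}G(\eta^*)>t\bigr)
\le C(nt^{-\alpha})^\kappa .
\]

Now return to a single sequence $(y_i)$. The series in the statement converges
if and only if $\sum_j(2^jB_{2^j}^{-\alpha})^\kappa$ does. Fix any $a>0$. In the
convergent case, almost surely $G_{2^{j+1}}\le aB_{2^j}$ for large $j$. Since
$G_n$ is monotone, Corollary \ref{cor} gives $N_\Delta\le CaB_n$ for large $n$.
In the divergent case, apply \eqref{binom} to the independent blocks
$2^{j-1}<i\le2^j$. Almost surely, infinitely many of them contain $\kappa$
depths above $aB_{2^j}$. So $N_\Delta\ge aB_n/C$ infinitely often. As $a$ is
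arbitrary, the first assertion follows.

For the lower limit, truncate all depths at $aD_n$. This cannot increase
$N_\Delta$, so Lemma \ref{expo} gives, for large $n$,
\[
N_\Delta/D_n\ge L\sum_{i\le n}\min(y_i/D_n,a)-(2L+9)a .
\]
By Lemma \ref{lil}, $\liminf N_\Delta/D_n\ge Lz_*$. The same lemma provides a
random subsequence along which $S_1/D_n\to z_*$. Along it, for every $a>0$,
\[
m_1/D_n\le a+S_1/D_n-\sum_{i\le n}\min(y_i/D_n,a)\le a+o(1).
\]
Thus $m_1=o(D_n)$ there, and $N_\Delta/D_n\to Lz_*$ by Lemma \ref{expo}.
\end{proof}

\subsection{Moments}
Let $A_n$ be $n\EE y$, $cn\log n$ or $(cn)^{1/\alpha}$ according as $\alpha>1$,
$\alpha=1$ or $\alpha<1$.

\begin{theorem}\label{moments}
Assume \eqref{power}. If $p\ge\kappa\alpha$ and $n\ge3\kappa+3$, then
$\EE N_\Delta^p=\infty$. If $0<p<\kappa\alpha$, then $\EE(N_\Delta/A_n)^p$ tends
to $L^p$ for $\alpha\ge1$, and to $\EE Z_\Delta^p$ for $\alpha<1$.
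\end{theorem}
\begin{proof}
The first assertion follows from $N_\Delta\ge m_\kappa/C$ and \eqref{binom}. For
the second, by uniform integrability, it suffices to bound $G_n/A_n$ in every
moment of order below $\kappa\alpha$.

In all three cases $nM(A_n)\le CA_n$, and $n\PP(y>tA_n)\le Ct^{-\alpha}$ for
$t\ge1$. Hence for $B\ge A_n$,
\[
\EE\exp\Bigl(\sum_{i\le n}\min(y_i/B,1)\Bigr)\le\exp\bigl(2nM(B)/B\bigr)\le C .
\]
Take $B=t^{1-a}A_n$ with $0<a<1$ and $t\ge1$. If $m_\kappa\le B$, then
$S_\kappa\le\sum_i\min(y_i,B)$. Therefore
\[
\PP(S_\kappa>tA_n)\le Ct^{-(1-a)\kappa\alpha}+Ce^{-t^a}.
\]
So $S_\kappa/A_n$ has bounded moments of every order below $\kappa\alpha$.
Finally,
\[
G_n\le(S_\kappa+A_n)\log(2+m_1/A_n),
\]
and the logarithm has bounded moments of all orders. H\"older's inequality
completes the proof.
\end{proof}

\appendix

\section{The strong law for trimmed sums}\label{appA}
\begin{proof}[Proof of Lemma \ref{mori}]
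Fix $\zeta>1$ and $a>0$. Put $n_j=\lceil\zeta^j\rceil$, $t_j=ab_{n_j}$ and
$p_j=n_j\PP(y>t_j)$. By regular variation, $t_{j+1}/t_j\to\zeta$, and
$t/M(t)\asymp n_j$ on $[t_j,t_{j+1}]$. On this interval, therefore,
$p_{j+1}/C\le\varepsilon(t)\le Cp_j$. So $\sum p_j^r<\infty$ if and only if
$J_r<\infty$.

If $J_r=\infty$, apply \eqref{binom} to the independent blocks
$n_{j-1}<i\le n_j$. Almost surely, infinitely many of them contain $r$ depths
above $t_j$. As $a$ is arbitrary, $\limsup m_r/b_n=\infty$.

Let $J_r<\infty$ and $a\le1$. By \eqref{binom}, almost surely $m_r\le ab_n$ for
all large $n$ of the form $n_j$. Let $V_n$ and $v_n$ be as in the proof of Lemma
\ref{weak}. Bennett's inequality \cite{ben} implies that a sum $V$ of
independent variables with values in $[0,a]$, with total variance $v$, satisfies
$\PP(|V-\EE V|>t)\le2(ev/(at))^{t/a}$. Take $t=ra$, and use \eqref{var} and
Jensen's inequality:
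\[
\PP(|V_n-\EE V_n|>ra)\le Cv_n^r\le\frac C{b_n}\int_0^{b_n}\varepsilon(t)^r\,dt .
\]
The sum of $1/b_{n_j}$ over those $j$ with $b_{n_j}\ge t$ is at most
$C/\max(1,t)$. So along $(n_j)$ these probabilities sum to at most $C(1+J_r)$.
Hence almost surely, for large $n=n_j$,
\[
|V_n-1|\le(r+1)a,\qquad0\le V_n-S_r/b_n\le(r-1)a .
\]
Letting $a\downarrow0$ proves both limits along $(n_j)$. Since $m_r$ and $S_r$
are nondecreasing in $n$ and $b_{n_{j+1}}/b_{n_j}\to\zeta$, letting
$\zeta\downarrow1$ proves them in general.
\end{proof}

\section{Small values of the sum for $\alpha<1$}\label{appB}
\begin{proof}[Proof of Lemma \ref{lil}]
Write $l=\log\log n$, $Y_n=S_1/D_n$ and $Y'_n=\sum_{i\le n}\min(y_i/D_n,a)$. By
\eqref{power}, $1-\EE e^{-sy}\sim c\,\Gamma(1-\alpha)s^\alpha$ as $s\to0$. So
for fixed $s>0$,
\[
1-\EE e^{-sly/D_n}\sim s^\alpha l/n .
\]
Truncating $y$ at $aD_n$ changes the left side by at most
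$\PP(y>aD_n)=O(l^{1-\alpha}/n)$. Therefore
\begin{equation}\label{lap}
l^{-1}\log\EE e^{-slY_n}\to-s^\alpha,\qquad
l^{-1}\log\EE e^{-slY'_n}\to-s^\alpha .
\end{equation}
Put $I(z)=\sup_s(s^\alpha-sz)=(1-\alpha)(\alpha/z)^{\alpha/(1-\alpha)}$. This
function is strictly decreasing, and $I(z_*)=1$.

Let $z<z_*$. By \eqref{lap} and Markov's inequality,
$\PP(Y'_n\le z)\le(\log n)^{-I(z)+o(1)}$. This is summable along
$\lceil\zeta^j\rceil$ for each $\zeta>1$. The sequence $D_nY'_n$ is eventually
nondecreasing and $D_n$ is regularly varying. Letting $\zeta\downarrow1$ and
$z\uparrow z_*$ gives $\liminf Y_n\ge\liminf Y'_n\ge z_*$ almost surely. By
monotonicity in $a$, this holds for all $a>0$ at once.

Let $z>z_*$. Choose $s$ with $\alpha s^{\alpha-1}=z$, and then a small
$\chi>0$ and $p>1$ with $p(I(z)+s\chi)<1$. Tilt $\PP$ by the weight
$e^{-slY_n}$. By \eqref{lap}, for $|w|<s$ the tilted expectation of $e^{wlY_n}$
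is
\[
\exp\bigl(l\,(s^\alpha-(s-w)^\alpha+o(1))\bigr).
\]
Markov's inequality, with small $w$ of either sign, shows that $Y_n\to z$ in
probability under the tilted law. Undoing the tilt, we obtain
\[
\PP(|Y_n-z|<\chi)\ge(\log n)^{-I(z)-s\chi+o(1)} .
\]
These bounds are not summable along $n_j=\lceil\exp(j^p)\rceil$. Each of the
independent block sums $\sum_{n_{j-1}<i\le n_j}y_i$ is at most the full sum up
to $n_j$. So almost surely infinitely many of them are at most
$(z+\chi)D_{n_j}$. The earlier terms are negligible, since
\[
\PP\Bigl(\sum_{i\le n_{j-1}}y_i\ge\chi D_{n_j}\Bigr)
\le\frac{n_{j-1}M(\chi D_{n_j})}{\chi D_{n_j}}
\le C\,\frac{n_{j-1}}{n_j}\,(\log\log n_j)^{1-\alpha}
\]
is summable. Thus $\liminf Y_n\le z+2\chi$ almost surely. Let $\chi\downarrow0$
and $z\downarrow z_*$.
\end{proof}

\end{document}
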